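# Minimax Rates for Setwise Collaborative Ranking from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Setwise collaborative ranking learns from implicit feedback by comparing each positive item of a user with all of that user's unobserved items. For $N$ users, $M$ items, rank $r$, and $J$ positive and $K$ unobserved items per user, the known excess risk bound for SetRank is $O_{\mathbb P}(\sqrt{rM/N}(1+J/K))$, with the nuclear radius $\rho$ of the model held fixed. In this paper, we prove that the same estimator attains

$$\frac{1+J/K}{N}\min\left\{q\rho^2,\ rd\log\left(1+\frac{\min\{\rho\sqrt{qd},\,qNM\}}{rd}\right)\right\},\qquad d=M+N,\quad q=\frac{\min\{J,K\}}{M}.$$

For the sigmoid link used by SetRank and $r\ge3$, no estimator improves this rate by more than a constant factor, for any $N,M,J,\rho$. The SetRank criterion is not a normalized likelihood, so we work under the unique distribution that has its factors as conditional probabilities. We also treat the exponential race used in the original analysis, for $J\le K$. There the minimax rate is the same. SetRank attains it when $J\le M^{2/3}$, and in general pays an additional $J^3/M^2$ that cannot be removed.

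## Introduction

Recommender systems usually observe which items a user has chosen, with no order among those items. Pairwise approaches (Rendle et al. 2009) break such data into binary comparisons, and listwise approaches (Wu, Hsieh, and Sharpnack 2018) complete them to permutations. Wang et al. (2020) proposed SetRank, which works with the sets directly. Their main theorem bounds its excess risk by $O_{\mathbb P}(\sqrt{rM/N}(1+J/K))$, removing a logarithm from the listwise bound of Wu et al. We know of no sharper bound for this problem.

Two difficulties remain. First, the bound treats the norms of the factor matrices as constants, which forces the average score to zero as the data grow. Second, the analysis identifies the SetRank criterion with the probability of an exponential race. The two agree for $J=1$, but for $J\ge2$ the criterion does not sum to one.

The closest sharp results concern other observations. For independent binary entries, Davenport et al. (2014) give rates over nuclear norm balls. For low-rank multinomial logit models, Oh, Thekumparampil, and Xu (2015) and Negahban et al. (2018) obtain rates that are optimal up to logarithms, from pairwise comparisons, ordered lists or single choices. These results do not cover the SetRank loss, unordered sets of a prescribed size, or the logit model with a saturating link. The contributions of this work are as follows.

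- We identify the distribution for which SetRank is a pseudo-likelihood, and bound its excess risk over an arbitrary feasible set.
- In the personalized setting, we prove upper and lower bounds that match up to constants in all of $N,M,J,r,\rho$. For fixed $\rho$, the rate $\sqrt{rM/N}(1+J/K)$ improves to $J/(MN)$. When scores of constant size are allowed, $N\ge M$ and $J\le K$, the rate is $r\log(1+J/r)$, whatever the number of items.
- Under the exponential race with $J\le K$, we determine the minimax rate and the cost of using SetRank in place of the exact likelihood.

## Setwise Bayesian Collaborative Ranking

### Problem Formulation

User $i$ has a set $P_i$ of $J\ge1$ positive items. Its complement $O_i$ has size $K=M-J\ge1$. The rating matrix $R$ has rows $\mathbf 1_{P_i}$. A score $x$ has weight $\phi(x)$, and the link $g=\log\phi$ is applied entrywise. The true score matrix $X^*$ lies in a feasible set $\mathcal X$, and we write $Z=g(X)$.

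As in Wang et al. (2020), $g$ is increasing and 1-Lipschitz, and $|Z_{il}|\le\alpha$ on $\mathcal X$. We call a vector or matrix *bounded* if its entries lie in $[-\alpha,\alpha]$. The personalized feasible set is

$$\mathcal X_{r,\rho}=\{U^TV:U\in\mathbb R^{r\times N},\ V\in\mathbb R^{r\times M},\ \|U\|_F\le c_u,\ \|V\|_F\le c_v\},\qquad \rho=c_uc_v .$$

It consists of the matrices of rank at most $r$ with nuclear norm $\|X\|_*\le\rho$. We allow $\rho=\infty$.

Put $d=M+N$, $q=\min\{J,K\}/M$ and $\kappa=e^{2\alpha}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$. For the sigmoid link they are absolute. Adding a constant to a row of $Z$ has no effect on the models below. We therefore let $H^\circ$ denote $H$ with its row means subtracted, and define

$$\mathcal E(Z,Z')=q\|(Z-Z')^\circ\|_F^2 .$$

### SetRank Optimization Criterion

For one user with log-weights $z$, write $w_l=e^{z_l}$ and $W=\sum_{k\in O}w_k$. The SetRank loss is

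$$\ell(z,P)=-\sum_{j\in P}\log\frac{w_j}{w_j+W},\qquad \mathcal L(Z)=\sum_{i=1}^N\ell(Z_i,P_i).$$

The estimator $\hat X$ minimizes $\mathcal L(g(X))$ over $\mathcal X$. Our upper bounds use only that $\hat X\in\mathcal X$ and $\mathcal L(\hat Z)\le\mathcal L(Z^*)$. The excess risk of Wang et al. is

$$D(X^*,\hat X)=\frac1N\,\mathbb E'[\mathcal L(\hat Z)-\mathcal L(Z^*)],$$

where $\mathbb E'$ averages over a fresh draw of the positive sets.

We consider two distributions on sets of size $J$:

$$\mu_z(P)\propto\prod_{j\in P}w_j,\qquad \nu_z(P)=\int_0^\infty We^{-tW}\prod_{j\in P}(1-e^{-tw_j})\,dt. \tag{1}$$

The first is conditional Bernoulli, or rejective, sampling (Hájek 1964). The second is the exponential race, in which $P$ indexes the $J$ smallest of independent exponential variables $Y_l$ with rates $w_l$; see Ma et al. (2021) for its use in ranking. They coincide when $J=1$. We write $\mu_Z$ and $\nu_Z$ for the products over users. Unless stated otherwise, the data and the fresh draw follow $\mu_{Z^*}$.

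### Theoretical Analysis

We first interpret the criterion. It is a pseudo-likelihood in the sense of Besag (1975), and its excess risk is equivalent to a rescaled KL divergence.

**Theorem 1.**

*(a) If $J\ge2$, then $e^{-\ell(z,P)}<\nu_z(P)$ for every $P$. In particular, $e^{-\ell(z,\cdot)}$ is not a probability distribution.*

*(b) Hide a uniformly chosen $j\in P$ and reveal $A=P\setminus\{j\}$. Then $\mu_z$ is the only law of $P$ under which, given $A$, the hidden item is $j$ with probability $w_j/\sum_{l\notin A}w_l$, the factor used by SetRank.*

*(c) For bounded $Z^*$ and $Z$,*

$$D(X^*,X)\asymp\frac{1+J/K}{N}\,\mathcal E(Z^*,Z),\qquad \mathrm{KL}(\mu_{Z^*}\|\mu_Z)\asymp\mathcal E(Z^*,Z).$$

Next we treat a general feasible set through a local Rademacher complexity (Bartlett, Bousquet, and Mendelson 2005). Let $\Xi$ be an $N\times M$ matrix of independent entries, equal to $1$ and $-1$ with probability $q/2$ each and to $0$ otherwise. Define

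$$\mathcal H=\{g(X)-Z^*-s\mathbf 1^T:X\in\mathcal X,\ s\in[-2\alpha,2\alpha]^N\},$$

$$\mathcal H_t=\{H\in\mathcal H:q\|H\|_F^2\le t\},\qquad \omega(t)=\mathbb E\sup_{H\in\mathcal H_t}\langle\Xi,H\rangle .$$

**Theorem 2.** *Suppose $B\ge N$ and $\omega(t)\le\sqrt{Bt}$ for all $t\ge B$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$D(X^*,\hat X)\le C(1+J/K)\frac{B+x}{N}.$$

*Moreover, if the sets $(P_1,\dots,P_N)$ have an arbitrary joint law $\mathbb Q$, then*

$$\mathbb E_{\mathbb Q}\,\mathcal E(Z^*,\hat Z)\le C\big(B+\mathrm{KL}(\mathbb Q\|\mu_{Z^*})\big). \tag{2}$$

For the personalized setting, put

$$\Lambda=\min\{\rho\sqrt{qd},\,qNM\},\qquad \Psi=\min\left\{q\rho^2,\ rd\log\left(1+\frac{\Lambda}{rd}\right)\right\},\qquad \Psi_0=\min\{q\rho^2,\Lambda,rd\}.$$

The next two theorems are our main result.

**Theorem 3.** *If $\mathcal X\subseteq\mathcal X_{r,\rho}$, the conclusions of Theorem 2 hold with $\Psi$ in place of $B$. In particular,*

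$$\mathbb E\,D(X^*,\hat X)\le C(1+J/K)\,\Psi/N .$$

*For $g(x)=x$, they hold with $\Psi_0$.*

**Theorem 4.** *Let $g$ be the sigmoid, $r\ge3$ and $\mathcal X=\mathcal X_{r,\rho}$. For every estimator $\check X$ there is an $X^*\in\mathcal X$ such that, with probability at least $1/8$,*

$$D(X^*,\check X)\ge c(1+J/K)\,\Psi/N .$$

*With $\Psi_0$ in place of $\Psi$, this holds for every $r\ge1$. It then also holds for $g(x)=x$, $\mathcal X=\mathcal X_{r,\rho}\cap[-\alpha,\alpha]^{N\times M}$ and bounded estimators.*

For fixed $\rho$, the setting of Wang et al., Theorem 3 gives $O(J/(MN))$. The dependence on $\rho$ is essential to the problem. Indeed, $\nabla\ell$ has entries in $[-1,0]$ on $P$ and in $[0,\kappa J/K]$ on $O$. Hence, under any sampling law, every feasible $X$ satisfies

$$|D(X^*,X)|\le2\kappa\rho\sqrt{J(1+J/K)/N}. \tag{3}$$

Thus, for fixed $\rho$, the earlier rate holds without using the data. In contrast, the radius $\sqrt{rNM}$ admits every rank-$r$ matrix with entries in $[-1,1]$. For $\rho\ge\sqrt{rNM}$, $N\ge M$ and $J\le K$, we have $\Psi/N\asymp r\log(1+J/r)$. The logarithm comes from the saturation of the sigmoid, since the identity link has rate $\min\{r,J\}$.

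Finally, we turn to the exponential race. Let $D_\nu$ denote the excess risk when the fresh draw follows $\nu_{Z^*}$.

**Theorem 5.** *Let $2\le J\le K$ and $\mathcal X\subseteq\mathcal X_{r,\rho}$, and let the data follow $\nu_{Z^*}$. Put $\mathcal K(Z)=N^{-1}\mathrm{KL}(\nu_{Z^*}\|\nu_Z)$ and $\beta=J^3/M^2$.*

*(a) Any $\tilde X\in\mathcal X$ whose likelihood under $\nu$ is at least that of $X^*$ satisfies $\mathbb E\,\mathcal K(\tilde Z)\le C\Psi/N$. The lower bounds of Theorem 4 hold for $\mathcal K$.*

*(b) The SetRank estimator satisfies*

$$\mathbb E\,\mathcal K(\hat Z)\le C(\Psi/N+\beta),\qquad |D_\nu(X^*,\hat X)|\le C\Big(\mathcal K(\hat Z)+\sqrt{\beta\,\mathcal K(\hat Z)}\Big).$$

*If $J\le M^{2/3}$, then $\mathbb E\,\mathcal K(\hat Z)\le C\Psi/N$.*

*(c) For every such $J$ and $M$, there are rank-one feasible sets, with $g(x)=x$ and $\alpha=1$, on which the SetRank minimizer satisfies $\mathcal K(\hat Z)\ge c\beta$ with probability tending to one as $N\to\infty$.*

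## Conclusion

We determined the minimax excess risk of setwise collaborative ranking and showed that SetRank attains it under the model its criterion defines. Under the exponential race, SetRank remains optimal in KL divergence for up to $M^{2/3}$ positive items per user. Some questions remain open. For the sigmoid with $r\le2$, our bounds can differ by a logarithm. For the race with $J>K$, we have only the general bounds (2) and (3). We have not optimized the dependence on $\alpha$, and we do not analyze gradient descent or negative sampling.

## Appendix

In arguments about one user, $R=\mathbf 1_P$ and $\pi=\mathbb ER$. The symbol $\circ$ between two arrays denotes their entrywise product.

### Proof of Theorem 1

We begin with a switching argument.

**Lemma 1.** *Let $z\in\mathbb R^M$ be arbitrary and let $P,P'\sim\mu_z$ be independent. Let $\tau$ be a uniform bijection from $P\setminus P'$ to $P'\setminus P$, and let $\epsilon_a$ be independent fair signs. Then*

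$$\mathbf 1_P-\mathbf 1_{P'}\overset{d}{=}\sum_{a\in P\setminus P'}\epsilon_a(\mathbf e_a-\mathbf e_{\tau(a)}).$$

*Consequently,*

$$\mathrm{Cov}(\langle R,h\rangle,\langle R,h'\rangle)=\tfrac12\,\mathbb E\sum_{a\in P\setminus P'}(h_a-h_{\tau(a)})(h'_a-h'_{\tau(a)}), \tag{4}$$

$$\mathrm{Var}\langle R,h\rangle\le2\sum_l\pi_l(1-\pi_l)h_l^2. \tag{5}$$

*Proof.* Exchanging $a$ and $\tau(a)$ between the two sets preserves $\mu_z(P)\mu_z(P')$. Given $P\cap P'$ and the unordered pairs $\{a,\tau(a)\}$, the orientations of the pairs are therefore independent and fair. This proves the identity in law and (4). For (5), use $(x-y)^2\le2x^2+2y^2$ and $\mathbb P(l\in P\triangle P')=2\pi_l(1-\pi_l)$. $\square$

*Proof of Theorem 1.* (a) Let $T$ be exponential with rate $W$. Then $\nu_z(P)=\mathbb E\prod_{j\in P}(1-e^{-Tw_j})$, whereas $e^{-\ell(z,P)}=\prod_{j\in P}\mathbb E(1-e^{-Tw_j})$. The factors are positive and strictly increasing in $T$, so Chebyshev's association inequality is strict.

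(b) Given $A$, the hidden item has law proportional to $\mathbb P(P=A\cup\{j\})$. The condition thus says that $\mathbb P(P)/\prod_{j\in P}w_j$ is unchanged when one item of $P$ is replaced. Any two sets of size $J$ are connected by such replacements.

(c) Fix a user and put $h=z-z^*$. For bounded log-weights, transposing two items changes the probability of any set by a factor at most $\kappa$. So an event concerning only one or two specified items has probability within a factor $\kappa^2$ of its average over the choice of these items. That average is its probability under uniform sampling. For $a\ne b$, this gives

$$\pi_a\asymp\frac JM,\quad 1-\pi_a\asymp\frac KM,\quad \mathbb P(a\in P,b\notin P)\asymp q,\quad \mathbb P(a,b\notin A)\asymp\frac{K^2}{M^2}. \tag{6}$$

Let $\sigma_S(z)$ be the softmax distribution on a set $S$. Taylor's formula gives

$$\mathrm{KL}(\sigma_S(z^*)\|\sigma_S(z))=\int_0^1(1-t)\,\mathrm{Var}_{\sigma_S(z^*+th)}(h)\,dt\asymp\frac1{|S|^2}\sum_{\{a,b\}\subseteq S}(h_a-h_b)^2. \tag{7}$$

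By (b), the excess loss of the user is $J$ times the expectation of (7) at $S=A^c$. By (6) and the identity $\sum_{\{a,b\}}(h_a-h_b)^2=M\|h^\circ\|^2$, it is of order $(J/M)\|h^\circ\|^2$. Since $J/M\asymp(1+J/K)q$, the first claim follows.

For the second claim, Taylor's formula reduces the task to showing $\mathrm{Var}\langle R,h\rangle\asymp q\|h^\circ\|^2$ for all bounded log-weights. The upper bound is (5) applied to $h^\circ$. For the lower bound, note that $|P\setminus P'|\le qM$. By (6), each pair is then matched in (4) with probability at least $cq^2/(qM)$. $\square$

### Proof of Theorem 2 and Theorem 3

We use the following published results.

- **Contraction** (Ledoux and Talagrand 1991, Section 4.2). For fair signs $\epsilon_k$ and $L$-Lipschitz functions $\psi_k$, we have $\mathbb E\sup_h\sum_k\epsilon_k\psi_k(h_k)\le L\,\mathbb E\sup_h\sum_k\epsilon_kh_k$. We apply this conditionally on the support of $\Xi$.
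- **Talagrand's inequality** (Klein and Rio 2005, Theorem 1.1(a)). Let $S=\sup_H\langle\Xi,H\rangle$, over a class with $|H_{il}|\le b$ and $q\|H\|_F^2\le t$. Then $\log\mathbb Ee^{\lambda S}\le C(\lambda\,\mathbb ES+\lambda^2t)$ for $0\le\lambda\le1/b$.
- **Regularized graphs** (Le, Levina, and Vershynin 2017, Theorem 2.1). Let $G$ be the adjacency matrix of a graph on $n$ vertices with independent edges, and put $k_0=n\max_{ij}\mathbb EG_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/k_0$ vertices. If deleting their edges leaves a graph $G'$ of maximum degree $k'$, then $\|G'-\mathbb EG\|_{\rm op}\le C(\sqrt{k_0}+\sqrt{k'})$.
- **Sign patterns** (Warren 1968; Pollack and Roy 1993). Any $m\ge k$ polynomials of degree at most two in $k$ real variables have at most $(Cm/k)^k$ sign patterns in $\{-,0,+\}^m$.

The first step removes the dependence within a row.

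**Lemma 2.** *Let $R\sim\mu_Z$ with $Z$ bounded. For every convex $\Phi$, we have $\mathbb E\Phi(R-\mathbb ER)\le\mathbb E\Phi(4\kappa\Xi)$.*

*Proof.* The rows are independent, so it suffices to treat one. Since $O$ is conditional Bernoulli with weights $1/w_l$, and $\Xi$ is symmetric, we may assume $J\le K$. The function $F(x)=\mathbb E\Phi(\epsilon\circ x)$ is convex and even in each coordinate, hence nondecreasing on $\mathbb R_+^M$. Lemma 1 and Jensen's inequality give

$$\mathbb E\Phi(R-\pi)\le\tfrac12\mathbb EF(2\cdot\mathbf 1_{P\setminus P'})+\tfrac12\mathbb EF(2\cdot\mathbf 1_{P'\setminus P})\le\mathbb EF(2\cdot\mathbf 1_P).$$

Let $S$ contain each item $l$ independently with probability $p_l$, where $p_l/(1-p_l)\propto w_l$ and $\sum_lp_l=J$. Then $p_l\le\kappa q$, and $S$ given $|S|=J$ has law $\mu_z$.

The law of $S$ given $|S|=j$ is stochastically increasing in $j$, a case of Efron's (1965) theorem. To see this directly, take independent samples of sizes $j$ and $j+1$, and condition on their union and intersection. Each is then the intersection together with a uniform subset of the symmetric difference, and the second subset has one more element.

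Also $\mathbb P(|S|\ge J)\ge1/2$, because an integer mean of a sum of independent Bernoulli variables is a median (Jogdeo and Samuels 1968). Hence

$$\mathbb EF(2\cdot\mathbf 1_P)\le\tfrac12F(0)+\tfrac12\mathbb EF(4\cdot\mathbf 1_P)\le\mathbb EF(4\cdot\mathbf 1_S).$$

Finally, a nondecreasing convex $f$ satisfies $p_l(f(4)-f(0))\le q(f(4\kappa)-f(0))$. Applying this one coordinate at a time completes the proof. $\square$

**Lemma 3.** *Let $B$ be as in Theorem 2, let $Z'$ be any bounded matrix, and put $\Pi=\mathbb E_{\mu_{Z'}}R$. Let $\psi$ act entrywise by deterministic $C$-Lipschitz functions $\psi_{il}$ on $[-4\alpha,4\alpha]$ with $\psi_{il}(0)=0$. Define*

$$\Omega_\psi=\sup_{H\in\mathcal H}\big\{\langle R-\Pi,\psi(H)\rangle-q\|H\|_F^2\big\}.$$

*Then $\log\mathbb E_{\mu_{Z'}}e^{c\Omega_\psi}\le CB$. For every law $\mathbb Q$, we have $\mathbb E_{\mathbb Q}\Omega_\psi\le C(B+\mathrm{KL}(\mathbb Q\|\mu_{Z'}))$.*

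*Proof.* Split $\mathcal H$ into the shells $(k-1)B\le q\|H\|_F^2\le kB$. On each, apply Lemma 2, Talagrand's inequality, contraction and $\omega(kB)\le\sqrt kB$. For $\lambda\le c$, this gives

$$\mathbb Ee^{\lambda\Omega_\psi}\le\sum_{k\ge1}\exp\big(C\lambda\sqrt kB+C\lambda^2kB-\lambda(k-1)B\big).$$

For a small constant $\lambda$, the sum is at most $e^{CB}$. The second claim follows from the entropy inequality $\lambda\mathbb E_{\mathbb Q}\Omega_\psi\le\mathrm{KL}(\mathbb Q\|\mu_{Z'})+\log\mathbb E_{\mu_{Z'}}e^{\lambda\Omega_\psi}$. $\square$

*Proof of Theorem 2.* We bound the loss difference from below by a function that is affine in $R$. The device is a row shift, as in the multinomial-Poisson transformation (Baker 1994).

Fix a user. Let $w$ and $W$ refer to $z^*$, and put $\hat W=\sum_{k\in O}e^{\hat z_k}$. With expectations under $\mu_{z^*}$, define

$$\theta=J/\mathbb EW,\qquad s=\log(\hat W/\mathbb EW)\in[-2\alpha,2\alpha],\qquad h=\hat z-z^*-s\mathbf 1 .$$

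Then $\sum_{k\in O}w_ke^{h_k}=\mathbb EW$. For every bounded $z$,

$$0\le\ell(z,P)+\sum_{j\in P}z_j-J\log\sum_{k\in O}e^{z_k}\le\kappa J/K .$$

Using $\log x\ge1-1/x$, we obtain

$$\begin{aligned}\ell(\hat z,P)-\ell(z^*,P)+\frac{\kappa J}{K}&\ge-\sum_{j\in P}h_j+J\log\frac{\mathbb EW}{W}\\&\ge\sum_l\big[-R_lh_l+(1-R_l)\theta w_l(e^{h_l}-1)\big]\\&=\sum_l(1-\pi_l)\theta w_l(e^{h_l}-1-h_l)+\sum_lb_lh_l-\sum_l(R_l-\pi_l)\big[h_l+\theta w_l(e^{h_l}-1)\big],\end{aligned}\tag{8}$$

where $b_l=(1-\pi_l)\theta w_l-\pi_l$.

To bound $b_l$, sum the identity $w_k\mathbb P(l\in P,k\in O)=w_l\mathbb P(k\in P,l\in O)$ over $k$. This gives $\mathbb E[R_lW]=Jw_l(1-\pi_l)$, so $b_l=\mathrm{Cov}(R_l,W)/\mathbb EW$. By (4), $|\mathrm{Cov}(R_l,W)|\le e^\alpha\pi_l$. Hence $\sum_l|b_lh_l|\le CJ/K$.

Now multiply (8) by $K/M$. By (6) and $\theta\asymp J/K$, the first sum becomes at least $cq\|h\|^2$. The terms of order $J/K$ become bounded by a constant. The bracket in the last sum becomes a $C$-Lipschitz function of $h_l$. Summing over users, using $\mathcal L(\hat Z)\le\mathcal L(Z^*)$ and rescaling, we get

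$$2q\|H\|_F^2\le CN+\langle R-\Pi,\psi(H)\rangle ,$$

where $H\in\mathcal H$, and $\Pi,\psi$ are as in Lemma 3 with $Z'=Z^*$. Thus, for every realization of the data,

$$\mathcal E(Z^*,\hat Z)\le q\|H\|_F^2\le CN+\Omega_\psi .$$

Lemma 3, Markov's inequality and Theorem 1(c) give both conclusions. $\square$

To bound $\omega$, we combine contraction and spectral duality (Srebro and Shraibman 2005; Davenport et al. 2014) with the trimming of Feige and Ofek (2005). Trimming avoids a logarithm when the feedback is very sparse.

**Lemma 4.** *Suppose that every $X\in\mathcal Y$ satisfies $\|X-X^0\|_*\le\delta$ and $\max_{i,l}|g(X_{il})-g(X^0_{il})|\le4\alpha$. Then*

$$\mathbb E\sup_{X\in\mathcal Y}\langle\Xi,g(X)-g(X^0)\rangle\le C(\delta\sqrt{qd}+d).$$

*Proof.* Put $k=qd\ge1$, and view the support of $\Xi$ as a bipartite graph on $d$ vertices. Call a vertex heavy if its degree $n$ exceeds $8k$. We have $n\mathbf 1\{n>8k\}\le e^{n-4k}$ and $\mathbb Ee^n\le e^{2k}$. So the total degree of the heavy vertices has mean at most $de^{-2k}$.

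Let $\Xi'$ be $\Xi$ with the heavy rows and columns set to zero. Replacing $\Xi$ by $\Xi'$ costs at most $Cd$. Let $\mathcal G$ be the event that at most $20d/k$ vertices are heavy. Its complement has probability at most $ke^{-2k}$, and $\Xi'$ has at most $8kd$ nonzero entries. So the complement also contributes at most $Cd$.

Both $\mathcal G$ and the trimming depend only on the support. Contraction therefore bounds the remainder by $\delta\,\mathbb E[\|\Xi'\|_{\rm op}\mathbf 1_{\mathcal G}]$. The positive and the negative entries of $\Xi$ each form a graph with independent edges and $k_0=k/2$, and the two graphs have the same mean. Applying the graph theorem to both gives $\|\Xi'\|_{\rm op}\le C\sqrt k$ on $\mathcal G$, outside an event of probability $2/d$. On that event we use $\|\Xi'\|_{\rm op}\le8k\le8d$. $\square$

*Proof of Theorem 3.* Every feasible $Z$ satisfies $\mathcal E(Z^*,Z)\le C\min\{q\rho^2,qNM\}$. If $\Lambda\le d$, then $\Psi\asymp\Psi_0=\min\{q\rho^2,\Lambda\}$. Moreover, $\rho\sqrt{qd}\le d$ implies $q\rho^2\le\rho\sqrt{qd}$. Therefore

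$$\mathcal E(Z^*,Z)\le C\Psi\quad\text{for every feasible }Z,\text{ if }\Lambda\le d, \tag{9}$$

which settles this case.

Assume now that $\Lambda>d$. Then $q\rho^2\ge\Lambda$, so $\Psi=rd\log(1+\Lambda/(rd))\ge d\log2$. It suffices to prove

$$\omega(t)\le C(\sqrt{t\Psi}+\Psi), \tag{10}$$

since Theorem 2 then applies with $B=C\Psi$.

*Case 1: $\Lambda=\rho\sqrt{qd}$.* If $\Lambda\le rd$, regard $\mathcal X$ as a single cell of nuclear diameter at most $\delta=2\rho$. Otherwise put $\eta=rd/\Lambda$, and cover the two Frobenius balls at relative radius $\eta$. Since $\|U^TV\|_*\le\|U\|_F\|V\|_F$, this covers $\mathcal X$ by at most $(3/\eta)^{rd}$ cells of nuclear diameter at most $\delta=4\eta\rho$. In both situations, $\delta\sqrt{qd}\le C\Psi$ and there are at most $e^{C\Psi}$ cells.

Let $S$ be the supremum of $\langle\Xi,H\rangle$ over those $H\in\mathcal H_t$ that arise from one cell. Fix one of them, $H^0=g(X^0)-Z^*-s^0\mathbf 1^T$. The shift of any other satisfies $\sqrt M\|s-s^0\|\le2\sqrt{t/q}+\delta$. Since $\mathbb E\langle\Xi,H^0\rangle=0$ and $\mathbb E\|\Xi\mathbf 1\|\le\sqrt{qNM}$, Lemma 4 gives

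$$\mathbb ES\le C(\delta\sqrt{qd}+d+\sqrt{Nt})\le C(\Psi+\sqrt{t\Psi}).$$

Summing Talagrand's bound on $\mathbb Ee^{\lambda S}$ over the cells yields $\omega(t)\le C(\Psi/\lambda+\Psi+\sqrt{t\Psi}+\lambda t)$ for $\lambda\le c$. The choice $\lambda=\min\{c,\sqrt{\Psi/t}\}$ proves (10).

*Case 2: $\Lambda=qNM$.* If $\Lambda\le rd$, then $\omega(t)\le4\alpha\Lambda\le C\Psi$. Otherwise we count sign patterns, following Srebro, Alon, and Jaakkola (2004).

Put $Q=\lceil\Lambda/(rd)\rceil$ and condition on the support of $\Xi$, whose size $n$ has mean $\Lambda$. Classify the members of $\mathcal H_t$ by the integers $\lfloor Qs_i\rfloor$ and by the integers $\lfloor Qg(u_i^Tv_l)\rfloor$ on the support. Since $g$ is monotone, the latter are determined by the signs of at most $CnQ$ quadratic polynomials in the $rd$ entries of $U$ and $V$. The number $n_0$ of classes thus satisfies

$$n_0\le(CQ)^N\big(CQ(1+n/(rd))\big)^{rd}.$$

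By Jensen's inequality, $\mathbb E\log n_0\le C\Psi$.

Let $v=\sup_{H\in\mathcal H_t}\sum_{i,l}|\Xi_{il}|H_{il}^2$. Symmetrization and contraction give $\mathbb Ev\le t+16\alpha\,\omega(t)$. Members of a class differ by at most $2/Q$ at each entry of the support. Choosing one member from each class and using the sub-Gaussian maximal inequality, we get

$$\omega(t)\le\mathbb E\sqrt{2v\log n_0}+2\Lambda/Q\le C\sqrt{(t+\omega(t))\Psi}+2rd .$$

Solving for $\omega(t)$ proves (10).

Finally, let $g(x)=x$. If $\Lambda\le rd$, then $\Psi\asymp\Psi_0$. Otherwise $\Psi_0=rd$. Every $H\in\mathcal H_t$ has rank at most $3r$, so $\|H\|_*\le\sqrt{3rt/q}$. Lemma 4 gives $\omega(t)\le C(\sqrt{rdt}+d)$, and we may take $B=Crd$. $\square$

### Proof of Theorem 4

*Proof.* We prove the lower bounds for $\mathcal E$, using only that the KL divergence between two data laws is at most $C\mathcal E$. Theorem 1(c) then transfers them to $D$.

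*Reduction to testing.* Let $L=2$ or $L\ge16$. Suppose that feasible matrices $Z^y$, $y\in\{1,\dots,L\}^n$, satisfy

$$\mathcal E(Z^y,Z^{y'})\asymp\varepsilon\,\mathrm{Ham}(y,y'),\qquad\varepsilon\le c_0\log L,$$

where $\mathrm{Ham}$ is the Hamming distance and $c_0\le1$ is a sufficiently small constant. Draw $y$ uniformly, and let $Z^{\check y}$ be the member of the family closest to $\check Z$ in $\mathcal E$.

Given all coordinates of $y$ but one, the remaining $L$ hypotheses have pairwise divergence at most $\frac14\log L$. Pinsker's inequality for $L=2$, and Fano's inequality for $L\ge16$, show that this coordinate is estimated wrongly with probability at least $1/4$. Hence $\mathrm{Ham}(\check y,y)\ge n/8$ with probability at least $1/8$. On this event, the triangle inequality for $\sqrt{\mathcal E}$ gives $\mathcal E(Z^y,\check Z)\ge c\varepsilon n$.

All score matrices below vanish outside the first $\lfloor M/2\rfloor$ columns. Thus $\mathcal E(Z,Z')\asymp q\|Z-Z'\|_F^2$ within each family. Up to transposition, the available block has size $a\times b$, with $a\asymp d$ and $ab\asymp NM$.

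*The bound $\Psi_0$.* We use the repeated blocks of Koltchinskii, Lounici, and Tsybakov (2011). Let $k=\min\{r,b,\lceil\rho\sqrt{q/d}\rceil\}$. Take all $a\times k$ matrices with entries $\pm\gamma$, repeat each column $\lfloor b/k\rfloor$ times, and pad with zeros. Choose $\gamma$ so that their common Frobenius norm $f$ satisfies

$$qf^2=c\min\{qab,\ q\rho^2/k,\ ak\}.$$

For small $c$, we have $\gamma\le\min\{1,\alpha\}$, and the nuclear norms are at most $\sqrt kf\le\rho$. Both links satisfy $g(\gamma)-g(-\gamma)\asymp\gamma$. The reduction applies with $L=2$, $n=ak$ and $\varepsilon=qf^2/n$. By the choice of $k$,

$$q\rho^2/k\ge\tfrac12\min\{q\rho^2,\rho\sqrt{qd}\},\qquad ak\ge c\min\{rd,NM,\rho\sqrt{qd}\}.$$

Therefore $\varepsilon n\ge c\Psi_0$.

*The logarithm.* Put $x=\Lambda/(rd)$. If $x$ is at most a constant, then $\Psi\le C\Psi_0$ and we are done. Otherwise set

$$L=\lfloor x^{1/4}\rfloor,\qquad k=\lfloor r/3\rfloor,\qquad m=\lfloor c_0(\log L)/q\rfloor .$$

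Then $m\ge1$ and $qm\asymp\log L$. Index $kLm$ columns of the block by triples $(u,v,j)$ with $u\le k$, $v\le L$ and $j\le m$. They fit, because $kLm\le rL^2/q\le r\sqrt x/q$ while $b\ge crx/q$. For $y\in\{1,\dots,L\}^{a\times k}$, define

$$X^y_{i,(u,v,j)}=-(y_{iu}-v)^2,$$

and pad with zeros. Expanding the square shows that the rank is at most $3k\le r$. Also,

$$\|X^y\|_*\le\sqrt r\,L^2\sqrt{akLm}\le rL^3\sqrt{d/q}\le rx\sqrt{d/q}\le\rho .$$

For the sigmoid, $g(0)-g(-1)>0$ and $\sum_{v\in\mathbb Z}g(-v^2)^2<\infty$. Thus each coordinate in which $y$ and $y'$ differ contributes an amount of order $m$ to $\|Z^y-Z^{y'}\|_F^2$. The reduction applies with $n=ak$ and $\varepsilon=qm$. It gives $\varepsilon n\asymp rd\log x\ge c\Psi$. $\square$

### Proof of Theorem 5

Here $q=J/M$ and $K\asymp M$. Fix a user with bounded log-weights $z$, and let $T=\min_{k\in O}Y_k$ be the $(J+1)$-th arrival time. The integrand in (1) is the joint density of $(P,T)$. Given the arrival order, the spacings are independent exponential variables whose rates are the remaining total weights. Hence

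$$\mathbb E[T\mid P]\le Cq,\qquad\mathbb ET^2\le Cq^2,\qquad\mathrm{Var}\,T\le Cq/M. \tag{11}$$

The last bound follows from the Efron-Stein inequality, as in Boucheron and Thomas (2012). Deleting one of the first $J+1$ arrivals increases $T$ by the next spacing, whose second moment is at most $C/(K-1)^2$. Deleting any other arrival leaves $T$ unchanged.

Let $\tilde\ell(z,P)=-\log\nu_z(P)$ and $\chi(x)=x/(e^x-1)$, with $\chi(0)=1$. On $[0,\infty)$, both $\chi$ and $\log\chi$ are 1-Lipschitz, and $e^{-x}\le\chi(x)\le1$. Differentiating (1) gives

$$\partial_l\tilde\ell=-R_l\,\mathbb E[\chi(Tw_l)\mid P]+(1-R_l)w_l\big(\mathbb E[T\mid P]-1/W\big). \tag{12}$$

Convexity of such losses is known (see Khetan and Oh 2016). We need a quantitative form.

**Lemma 5.** *Let $z,z'$ be bounded. Put $h=z'-z-s\mathbf 1$, where $s$ is the average of $z'-z$ over $O$. Then*

$$\tilde\ell(z',P)-\tilde\ell(z,P)\ge\langle\nabla\tilde\ell(z,P),h\rangle+cq\sum_{k\in O}h_k^2. \tag{13}$$

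*Moreover, $\nu_z(a,b\in O)\ge c$ for all items $a,b$, and $\mathrm{KL}(\nu_z\|\nu_{z'})\asymp q\|(z'-z)^\circ\|^2$.*

*Proof.* The substitution $t=e^u/W$ gives $\tilde\ell=-F(y)$, where $y_j=z_j-\log W$ for $j\in P$ and

$$F(y)=\log\int e^{u-e^u}\prod_{j\in P}\big(1-\exp(-e^{u+y_j})\big)\,du .$$

The integrand is log-concave in $(u,y)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $F$ is concave. By (11) and Jensen's inequality, $\partial_jF=\mathbb E[\chi(Tw_j)\mid P]\ge c$. The chain rule now gives $\nabla^2\tilde\ell\succeq cJ\,\nabla^2\log W$ at every bounded point. Furthermore,

$$h^T(\nabla^2\log W)h=\mathrm{Var}_{\sigma_O}(h)\ge\frac1{\kappa K}\sum_{k\in O}h_k^2 .$$

Since $\tilde\ell$ is invariant under shifts, Taylor's formula proves (13).

While $a$ and $b$ have not arrived, each of the first $J$ arrivals avoids them with probability at least $(1+2\kappa/(K-1))^{-1}$. So $\nu_z(a,b\in O)\ge e^{-4\kappa}$.

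The linear term in (13) equals $\langle\nabla\tilde\ell,z'-z\rangle$ and has mean zero. Also, $\sum_{k\in O}h_k^2=K^{-1}\sum_{\{a,b\}\subseteq O}(h_a-h_b)^2$. Taking expectations proves the lower bound on the divergence. For the upper bound, reveal the order of the first $J$ arrivals, which cannot decrease the divergence. By the chain rule and (7), each arrival contributes at most $C\|(z'-z)^\circ\|^2/M$. $\square$

The next lemma compares the race with rejective sampling. Comparisons of this kind go back to Hájek (1981).

**Lemma 6.** *Put $z^{(t)}_l=z_l-\log\chi(tw_l)$ and $t_0=\mathbb ET$. Then*

$$\mathrm{KL}(\nu_z\|\mu_{z^{(t_0)}})\le C,\qquad\mathrm{KL}(\nu_z\|\mu_z)\le C(1+\beta).$$

*Proof.* Given $T$, the law of $P$ is proportional to $W\mu_{z^{(T)}}(P)$, so it is at most $\kappa\mu_{z^{(T)}}(P)$. For any $y,y'$, the quantity $\log\sum_P\mu_y(P)^2/\mu_{y'}(P)$ is the central second difference of the log-partition function at $y$ with step $y-y'$. By (5), it is at most $2J\|y-y'\|_\infty^2$. Convexity of the divergence and Jensen's inequality give

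$$\mathrm{KL}(\nu_z\|\mu_{z^{(t)}})\le\mathbb E\log\sum_P\frac{\nu_z(P\mid T)^2}{\mu_{z^{(t)}}(P)}\le2\log\kappa+2\kappa J\,\mathbb E(T-t)^2 .$$

Take $t=t_0$ and $t=0$, and use (11). $\square$

*Proof of Theorem 5.* By Lemma 5, $N\mathcal K(Z)\asymp\mathcal E(Z^*,Z)$. The proof of Theorem 4 therefore gives the lower bounds in (a). If $\Lambda\le d$, all upper bounds on $\mathcal K$ follow from (9). For those bounds we may thus assume $\Psi\ge cN$ and use $B=C\Psi$.

(a) Evaluate (12) at $z^*$, and write

$$\partial_l\tilde\ell=-R_l\chi(t_0w_l)+(1-R_l)t_0w_l+\zeta_l .$$

Then $|\zeta_l|\le C(\mathbb E[|T-t_0|\mid P]+1/M)$, so $\mathbb E\|\zeta\|^2\le Cq$ by (11). The gradient has mean zero, and hence

$$\nabla\tilde\ell=-a\circ(R-\mathbb ER)+\zeta-\mathbb E\zeta,\qquad a_l=\chi(t_0w_l)+t_0w_l\le C .$$

Stack these vectors into matrices, and sum (13) over users with $z'=\tilde Z_i$. The left side is at most zero, and the rows $h$ form a matrix $H\in\mathcal H$. In the quadratic term, write $1-R_{il}=(1-\mathbb ER_{il})-(R_{il}-\mathbb ER_{il})$, where $1-\mathbb ER_{il}\ge c$. After rescaling,

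$$4q\|H\|_F^2\le\langle R-\mathbb ER,\psi(H)\rangle+C\|\zeta-\mathbb E\zeta\|_F\|H\|_F ,$$

where $\psi_{il}(x)=C(a_{il}x+cqx^2)$.

Apply Lemma 3 to the matrix $Z'$ whose rows are the vectors $z^{(t_0)}$ of the users. Its entries are at most $C$ in absolute value, which affects only the constants. By the definition of $\Omega_{\pm\psi}$,

$$\langle R-\mathbb ER,\psi(H)\rangle\le\Omega_\psi+\mathbb E\Omega_{-\psi}+2q\|H\|_F^2 .$$

It follows that

$$q\|H\|_F^2\le\Omega_\psi+\mathbb E\Omega_{-\psi}+C\|\zeta-\mathbb E\zeta\|_F^2/q .$$

By Lemmas 3 and 6, the right side has expectation at most $C(B+N)\le C\Psi$.

(b) Inequality (2) and Lemma 6 give $\mathbb E\,\mathcal E(Z^*,\hat Z)\le C(\Psi+N+N\beta)$. Since $\Psi\ge cN$, both bounds on $\mathcal K$ follow.

For $D_\nu$, hide a positive item as in Theorem 1(b). For $a\notin A$, write

$$\nu_{z^*}(A\cup\{a\})=w_a\Gamma_A(a)\prod_{j\in A}w_j .$$

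Here $\Gamma_A(a)$ is a sum over the orderings of $A\cup\{a\}$. Each term is the product, over the $J$ draws, of the reciprocal of the total weight remaining before that draw. Suppose $w_a\ge w_b$. Replacing $b$ by $a$ multiplies each factor after its position by a number in

$$[\,1+c(w_a-w_b)/M,\ 1+C/M\,], \tag{14}$$

and leaves the other factors unchanged. Hence $1\le\Gamma_A(a)/\Gamma_A(b)\le1+Cq$.

Given $A$, the hidden item has law $\sigma'_A(a)\propto w_a\Gamma_A(a)$. Moreover,

$$\mathbb E\nabla\ell(z^*,P)=J\,\mathbb E[\sigma_{A^c}(z^*)-\sigma'_A]. \tag{15}$$

Every coordinate of (15) is therefore at most $Cq^2$ in absolute value. For $h=z-z^*$, the Hessian of $\ell$ satisfies $0\le h^T\nabla^2\ell\,h\le Cq\|h^\circ\|^2$ at bounded points. Thus

$$\big|\mathbb E[\ell(z,P)-\ell(z^*,P)]\big|\le Cq^2\sqrt M\|h^\circ\|+Cq\|h^\circ\|^2 .$$

Since $\beta=q^3M$, averaging over users and applying the Cauchy-Schwarz inequality proves the bound on $D_\nu$.

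(c) Let $v$ be the indicator vector of $\lfloor M/2\rfloor$ items. Take $\mathcal X=\{t\mathbf 1v^T:0\le t\le1\}$, with true value $t^*=1/2$.

Exchanging two items of an ordering changes its term in $\Gamma_A(b)$ by a factor at most $(1+C/M)^J\le C$. So the orderings with $b$ in one of the first $\lfloor J/2\rfloor$ positions carry a constant fraction of $\Gamma_A(b)$. By (14), $\Gamma_A(a)/\Gamma_A(b)\ge1+cq$ whenever $v_a=1$ and $v_b=0$. If $A^c$ contains $n_1$ items of the first kind and $n_2$ of the second, it follows that

$$\langle\sigma'_A-\sigma_{A^c}(z^*),v\rangle\ge cq\,n_1n_2/M^2 .$$

Lemma 5 gives $\mathbb E[n_1n_2]\ge cM^2$. By (15), the derivative of $t\mapsto\mathbb E\ell(tv,P)$ at $t^*$ is at most $-cJq$.

By the law of large numbers, the derivative of the average empirical loss at $t^*$ obeys the same bound, with a smaller $c$, with probability tending to one. Its second derivative lies in $[0,J]$. Hence the minimizer satisfies $\hat t-t^*\ge cq$. Lemma 5 then gives $\mathcal K(\hat Z)\ge cq^3M=c\beta$. $\square$
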